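# Traps for the Douglas-Rachford method involving a circle and a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a nonempty closed convex subset of the Euclidean plane that contains no line and is neither a disc nor a point. We construct a circle crossing $B$ for which the Douglas-Rachford algorithm, reflecting first in the circle, fails from a nonempty open set of starting points. No smoothness of $B$ is assumed. The failure persists under small perturbations of both sets and small errors in the iteration.

**Keywords:** Douglas-Rachford algorithm, feasibility problem, non-convex, trapping region, period doubling, curvature measure.
**Mathematics Subject Classification 2020:** 90C26, 52A10, 37C70

## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* searches for a common point of two sets by reflecting in each of them and averaging. It goes back to Douglas and Rachford [1], and its convergence for intersecting closed convex sets is due to Lions and Mercier [2]. For non-convex sets, global results are scarce; see the survey [3].

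The basic non-convex model consists of a circle and a convex set $B$. Borwein and Sims [4] took $B$ to be a line, and Benoist [5] proved that for a secant line the DRA converges from almost every starting point. Aragón Artacho, Borwein and Tam [6] obtained a global result when $B$ is a half-plane. Srivastava and Pattanaik [7] considered a bounded set, the unit disc centered on the unit circle, and gave an explicit region from which the iterates reach a solution. It is natural to ask which other convex sets can take the place of their disc.

The closest negative result that we know is [8, Example 4.1], a two-cycle for a circle and a half-line. The orbits near that cycle are examined there only numerically. Bauschke and Noll [9] constructed other non-convergent sequences, and Borwein et al. [10] found attracting cycles experimentally for a line and an elliptical curve. These examples concern particular shapes.

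In this paper, we show that the disc is the only compact convex planar set with more than one point for which the DRA can succeed, from almost every start, against every crossing circle. More precisely, let $B\ne\emptyset$ be closed and convex, and not a point, a disc, a line, a strip, a half-plane or the plane. Theorem 4.1 gives a circle crossing $B$ and an open set of starting points from which neither the iterates nor their projections onto the circle approach a solution. This covers every polygon, every non-circular ellipse, and convex bodies with arbitrarily rough boundary. The circle depends on $B$, and the open set may be small. As in the iteration computed in [7], the first reflection is in the circle. Lines and half-planes must be excluded by [4, 5, 6], and we claim nothing new about the excluded sets.

Our starting point is the factor $k_n$ of [7], by which one step multiplies the second coordinate. We place the circle so that a small gap separates it from one boundary point of $B$. The gap makes the iterates drift toward the center until this factor passes through $-1$. An oscillation then grows and pushes them back. The same feedback occurs in gradient descent at the edge of stability. We borrow the logarithmic term of our energy from that theory [11, 12]; see also [13] for its period-doubling analysis. The work here is to show that any departure of $B$ from a disc can be used to dissipate this energy.

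Section 2 fixes the notation, and Section 3 describes the iteration near a smooth model arc. Section 4 contains the theorem, its proof and an explicit example. Two Taylor computations are given in the appendix.

## 2 Preliminaries and Notations

Let $X=\mathbb R^2$ with the Euclidean norm. We write $w=(x,y)$ for the current point and use subscripts $1,2$ for the coordinates of other vectors. Put
$$e=(1,0),\qquad n(\phi)=(\cos\phi,\sin\phi),\qquad t(\phi)=(-\sin\phi,\cos\phi).$$

Let $A$ be a circle and $B$ a nonempty closed convex set, with projectors $P_A,P_B$ and reflectors $R_A,R_B$. Away from the center of $A$, the Douglas-Rachford operator is
$$T_{A,B}=\tfrac12(Id+R_BR_A)=P_A-N_BR_A,\qquad N_B:=Id-P_B. \tag{2.1}$$
Both $P_B$ and $N_B$ are nonexpansive. We say that $A$ *crosses* $B$ if $B$ has points strictly inside and strictly outside $A$. In that case $A$ meets the relative interior of $B$.

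**Definition 2.1.** A *trap* for $(A,B)$ is a nonempty compact set $U$, not containing the center of $A$, such that
$$T_{A,B}(U)\subset\operatorname{int}U\qquad\text{and}\qquad P_A(U)\cap B=\emptyset .$$

On a trap, $\operatorname{dist}(P_Aw,B)$ has a positive lower bound. Since $\|T_{A,B}w-w\|\ge \operatorname{dist}(P_Aw,B)$, no sequence starting in a trap converges. Traps and crossings are preserved by similarities of $X$.

We recall some standard facts from convex geometry [14]. Suppose that $B$ contains no line, and let $h(\phi)=\sup_{b\in B}\langle b,n(\phi)\rangle$. The interior $\Omega$ of $\{h<\infty\}$ is the full circle of angles if $B$ is bounded. Otherwise it is a nonempty arc of length at most $\pi$.

On $\Omega$, the distribution $\mu=h+h''$ is a nonnegative locally finite measure. For a smooth, positively curved boundary, its density is the radius of curvature. If $\phi_0\in\Omega$ is not an atom, exactly one point $b(\phi_0)\in B$ has outer normal $n(\phi_0)$. If moreover $\phi>\phi_0$ and $[\phi_0,\phi]\subset\Omega$, the points with outer normal $n(\phi)$ are
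$$b(\phi_0)+\int_{(\phi_0,\phi)}t\,d\mu+\tau\, t(\phi),\qquad 0\le\tau\le\mu(\{\phi\}). \tag{2.2}$$
For $\phi<\phi_0$, one integrates over $(\phi,\phi_0)$ and replaces both plus signs by minus signs.

Put $\bar r=\mu(\Omega)/2\pi$ if $B$ is bounded, and $\bar r=\infty$ otherwise. In the bounded case $\mu(\Omega)=\int_0^{2\pi}h$ is the perimeter. Hence no disc of radius less than $\bar r$ contains $B$.

## 3 Algorithm

From here to the end of Section 4.3, $A$ is the unit circle centered at the origin, and
$$u=P_Aw=w/\|w\|,\qquad z=R_Aw=2u-w.$$

Fix a $C^\infty$ function $q$ near $0$ with $R:=q(0)\in[0,1)$. Let $\rho\in(0,\frac12]$ be the unique solution of
$$R=\frac{(1-\rho)(1-2\rho)}{1+\rho},$$
and put $w_*=(\rho,0)$ and
$$\gamma:=1-\rho+R=\frac{(1-\rho)(2-\rho)}{1+\rho},\qquad \lambda:=\frac{1-\rho}{\gamma}=\frac{1+\rho}{2-\rho},\qquad \omega:=\frac{2-\rho}{\rho\gamma}=\frac{1+\rho}{\rho(1-\rho)}. \tag{3.1}$$

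For small $s$, define the model arc
$$\Gamma_s(\phi)=e+\int_0^\phi q(s+\psi)\,t(\psi)\,d\psi .$$
We do not require $q\ge0$ away from $0$. The map $(\phi,d)\mapsto\Gamma_s(\phi)+d\,n(\phi)$ has Jacobian $\pm(q(s+\phi)+d)$, which is nonzero near $(s,\phi,d)=(0,0,1-\rho)$. So the rule
$$N_s\big(\Gamma_s(\phi)+d\,n(\phi)\big):=d\,n(\phi)$$
defines a map on a fixed neighborhood of $(2-\rho)e$, smooth jointly with $s$. Its derivative is
$$DN_s=n(\phi)n(\phi)^{\top}+\frac{d}{q(s+\phi)+d}\,t(\phi)t(\phi)^{\top}. \tag{3.2}$$

In analogy with (2.1), the model iteration near $w_*$ is
$$F_s(w):=u-N_s(z)=w+\Gamma_s(\phi)-u,\qquad\text{where } z=\Gamma_s(\phi)+d\,n(\phi).$$
Since $\phi=O(y)$, there are functions $\alpha_s,\beta_s$, smooth in $(s,w)$, with
$$F_s(w)=\big(x+y^2\alpha_s(w),\ y\,\beta_s(w)\big). \tag{3.3}$$
For $s=0$, write
$$F_0(w)=\big(x+a(x)y^2+O(y^3),\ \ k(x)y+k_2(x)y^2+k_3(x)y^3+O(y^4)\big).$$
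By (3.2),
$$x\,k(x)=1-\frac{(1-x)(2-x)}{1-x+R},$$
and the right side has positive derivative. At $x=\rho$ we have $\phi=\omega y+O(y^2)$. It follows that
$$k(\rho)=-1,\qquad k'(\rho)>0,\qquad a(\rho)=\frac1{2\rho^2}-\frac{R\omega^2}{2}=\frac1{1-\rho}>0. \tag{3.4}$$

The damping of the oscillation is measured by
$$S:=\big(2k_2^2+2k_3-a'-2ak'\big)(\rho).$$
The next two lemmas are proved in the appendix.

**Lemma 3.1.** *Let $\Phi(x)=-\int_\rho^x\log|k|$. There are a smooth function $V_0(w)=\Phi(x)+y^2\Psi(w)$ near $w_*$, with $\Psi(w_*)>0$, and a quadratic form $H$, with $H(1,0)<0$, such that*
$$V_0(F_0w)-V_0(w)=y^2\big(H(w-w_*)+O(\|w-w_*\|^3)\big).$$
*If $S>0$, then $H$ can be taken negative definite.*

**Lemma 3.2.** *There is an absolute constant $C_0$ such that $S>0$ whenever*
$$q''(0)+\frac{3q'(0)^2}{1-R}>C_0 .$$

We will compare the model with convex sets that may be rough. Let $s_j\to0$, and let $B_j$ be closed convex sets with $e\in B_j\subset\{x\le1\}$. If $b\in B_j$ has outer normal $n(\phi)$, with $\phi$ small, we call
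$$l:=b-\Gamma_{s_j}(\phi)$$
the *excess* of the pair $(b,\phi)$.

**Assumption 3.1.** *The following three conditions hold.*

*(a) There is $\bar\phi>0$, independent of $j$, such that $l_1\le0\le\langle l,n(\phi)\rangle$ whenever $|\phi|\le\bar\phi$.*

*(b) There are $\eta_j\to0$ and $\zeta_j>0$ such that $\|l\|\le\eta_j|\phi|$ whenever $|\phi|\le\zeta_j$.*

*(c) At least one of the following is true:*

- *(c1) $S>0$;*
- *(c2) there are $\delta>0$ and pairs $(b_j,\psi_j)$ for $B_j$, with $\psi_j>0$, whose excesses tend to $0$ and have norm at least $\delta\psi_j$.*

## 4 Main Results

**Theorem 4.1.** *Let $B\subset X$ be a nonempty closed convex set that contains no line and is neither a disc nor a point. Then there is a circle $A$ crossing $B$ such that $(A,B)$ has a trap.*

In Sections 4.1–4.3, we suppose that Assumption 3.1 holds and construct a trap for the unit circle and the translate $B_j-ge$, where $g>0$ is a small gap. In Section 4.4, we obtain the sets $B_j$ as similar copies of $B$.

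The parameters are chosen in the following order. First, $\varepsilon>0$ is sufficiently small. Next, $j$ is sufficiently large, and in particular $|s_j|,\eta_j\le\varepsilon^4$. Finally, $0\le g\le\varepsilon^4$. The positive constants $c,C$ and those implicit in $O(\cdot)$ are independent of $\varepsilon,j,g$. We write
$$s=s_j,\qquad T=T_{A,B_j-ge},\qquad Tw=(x^+,y^+),\qquad Z=\{w:\|w-w_*\|\le\varepsilon\}.$$

### 4.1 Comparison with the model iteration

Here we show that the excess acts on the second coordinate with a definite sign.

**Lemma 4.1.** *Let $w\in Z$ with $y\ne0$. Write $z+ge=b+d\,n(\phi)$, where $b=P_{B_j}(z+ge)$ and $d>0$. Let $l$ be the excess of $(b,\phi)$ and put $m=l_2/y$. Then $d=1-\rho+O(\varepsilon)$, $\phi=O(y)$, $\phi$ has the sign of $y$, $0\le m\le C$, and*
$$Tw-F_sw=\Big(-g+O(my^2+gy^2),\ \ y\big[(\lambda+O(\varepsilon))m+O(g)\big]\Big). \tag{4.1}$$
*Moreover, there is $y_0\in(0,\varepsilon^4]$, independent of $w$ and $g$, such that*
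$$y^+/y=k(x)+O(\varepsilon^4)\qquad\text{if }|y|\le y_0. \tag{4.2}$$

*Proof.* We have $z_1=2-x+O(y^2)$ and $z_2=(2/\|w\|-1)y$. The point $(z_1+g,0)$ projects onto $e\in B_j$. Nonexpansiveness of $P_{B_j}$ and $N_{B_j}$ gives
$$\|b-e\|\le|z_2|,\qquad \|d\,n(\phi)-(z_1+g-1)e\|\le|z_2|.$$
This proves the estimates for $d$ and $\phi$, and also $l=O(y)$.

Condition (a) gives $l_2\sin\phi\ge|l_1|\cos\phi$, and (b) gives $l=0$ if $\phi=0$. Also,
$$z_2=l_2+(\gamma+O(\varepsilon))\phi. \tag{4.3}$$
Hence $\phi$ has the sign of $y$, $0\le m\le C$ and $l_1=O(my^2)$.

Since $z+ge-l=\Gamma_s(\phi)+d\,n(\phi)$, we have the exact identity
$$Tw=u-d\,n(\phi)=u-N_s(z+ge-l).$$
On the segment from $z$ to $z+ge-l$, Equation (3.2) gives
$$DN_s=\begin{pmatrix}1+O(y^2)&O(y)\\ O(y)&\lambda+O(\varepsilon)\end{pmatrix}.$$
The difference $Tw-F_sw$ is the average of this matrix applied to $l-ge$, which is (4.1).

Finally, choose $y_0\le\varepsilon^4$ so that $|y|\le y_0$ implies $|\phi|\le\zeta_j$. For such $y$, (b) gives $m\le C\eta_j$. Now (4.2) follows from (3.3) and (4.1). ∎

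In particular, $y^+/y\ge-1-C\varepsilon$ for all $w\in Z$ with $y\ne0$.

### 4.2 An invariant interval for the second coordinate

A large excess could send an iterate to the axis, where the oscillation would stop. We show that a large excess also forms a barrier that prevents this.

**Lemma 4.2.** *There is a closed interval $J\supset[-y_0/2,y_0/2]$, independent of $g$, such that for $w\in Z$ with $y\in J\setminus\{0\}$,*
$$-1-C\varepsilon\le y^+/y\le-\tfrac14\qquad\text{and}\qquad y^+\in\operatorname{int}J. \tag{4.4}$$
*If (c2) holds, then $J\subset[-\varepsilon^2,\varepsilon^2]$ for large $j$.*

*Proof.* For $|y|\le\varepsilon$, let $Y(y)$ be the second coordinate of $T_{A,B_j}(\rho,y)$. By (2.1), $Y$ has a Lipschitz constant $L\ge1$ depending only on $\rho$. We first claim that
$$y^+=Y(y)+O(\varepsilon y)\qquad (w\in Z). \tag{4.5}$$
Let $\tilde u=P_A(\rho,y)$ and $\tilde z=R_A(\rho,y)$. Both $u_2-\tilde u_2$ and $z_2-\tilde z_2$ are $O(\varepsilon y)$. Slide $z+ge$ along the ray $b+\mathbb R_+n(\phi)$ until its first coordinate is $\tilde z_1$. The distance moved is $O(\varepsilon)$, and the projection remains $b$. Thus the second coordinates of the point and of its image under $N_{B_j}$ change by $O(\varepsilon\phi)=O(\varepsilon y)$. The new point is within $O(\varepsilon y)$ of $\tilde z$, so nonexpansiveness of $N_{B_j}$ proves (4.5).

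Next, we choose a constant $\sigma\in(0,\frac12]$. If (c2) fails, take $\sigma=\frac12$. Suppose that (c2) holds. As $j\to\infty$, the functions
$$y\mapsto\langle R_A(\rho,y)-b_j,\ t(\psi_j)\rangle$$
converge uniformly to a function with the sign of $y$. They therefore have zeros $\hat y_j\to0$, and $R_A(\rho,\hat y_j)$ lies on the ray $b_j+\mathbb R_+n(\psi_j)$.

Apply Lemma 4.1 at $(\rho,\hat y_j)$ with $g=0$. Here $(b,\phi)=(b_j,\psi_j)$ and $l_2\ge\delta\psi_j/2$. By (4.3), $0<\hat y_j\le z_2\le Cl_2$, so $m\ge c$. Equation (4.1) now gives
$$Y(\hat y_j)/\hat y_j\ge-1+\sigma \tag{4.6}$$
for a constant $\sigma\in(0,\frac12]$ independent of $\varepsilon$ and $j$.

**Case 1.** $Y(y)/y<-1+\sigma$ for all $0<|y|\le\varepsilon$.

Take $J=\mathbb R$. Then (4.4) follows from (4.5) and the lower bound noted after Lemma 4.1. By (4.6), this case does not occur under (c2) for large $j$.

**Case 2.** The inequality of Case 1 fails somewhere.

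By (4.2) and continuity, the equation $Y(\bar y)/\bar y=-1+\sigma$ has a solution of least modulus, and $|\bar y|>y_0$. Under (c2), $|\bar y|\le\hat y_j\to0$. Suppose that $\bar y>0$; the other sign is treated symmetrically. Put
$$\sigma'=\frac{\sigma}{4L},\qquad J=[-(1-\sigma')\bar y,\ \bar y].$$
On $J\setminus\{0\}$ we have $Y(y)/y\le-1+\sigma$, so the first part of (4.4) follows as before. For the second part, there are three ranges.

- If $y<0$, then $0<y^+\le(1+C\varepsilon)(1-\sigma')\bar y<\bar y$.
- If $0<y\le(1-2\sigma')\bar y$, then $0<-y^+\le(1+C\varepsilon)(1-2\sigma')\bar y<(1-\sigma')\bar y$.
- If $(1-2\sigma')\bar y\le y\le\bar y$, then (4.5) and the Lipschitz bound give
$$0<-y^+\le(1-\sigma+2L\sigma'+C\varepsilon)\bar y<(1-\sigma')\bar y.$$

In each range, $y^+\in\operatorname{int}J$. ∎

### 4.3 Construction of the trap

**Proposition 4.1.** *Under Assumption 3.1, for every sufficiently large $j$ there is $g_j>0$ such that $(A,B_j-ge)$ has a trap whenever $0<g<g_j$.*

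*Proof.* Take $V_0$ and $H$ from Lemma 3.1, with $H$ negative definite if (c1) holds. Since $\Phi(\rho)=\Phi'(\rho)=0$ and $\Phi''(\rho)=k'(\rho)>0$, there are constants $c_1,c_2>0$ with
$$c_1\|w-w_*\|^2\le V_0(w)\le c_2\|w-w_*\|^2\qquad(w\in Z).$$
Define
$$V(w)=V_0(w)+\varepsilon^3(x-\rho),\qquad E(w)=V(w)-g\log|y|,\qquad v=c_1\varepsilon^2/32,$$
and
$$U=\{w\in Z:\ y\in J\setminus\{0\},\ E(w)\le v\}.$$
The set $U$ is compact, because $E\to\infty$ uniformly as $y\to0$. It contains $(\rho,y_0/2)$ for small $g$.

Let $w\in U$. Then $V(w)\le v$, so $\|w-w_*\|\le\varepsilon/4$. By (4.1) and (4.4), both $F_sw$ and $Tw$ lie in $\operatorname{int}Z$, and $y^+\in\operatorname{int}J\setminus\{0\}$. To get $Tw\in\operatorname{int}U$, it remains to prove $E(Tw)<v$.

By (3.3), the quotient $(V_0\circ F_s-V_0)/y^2$ is smooth in $(s,w)$. Lemma 3.1 therefore gives
$$V(F_sw)-V(w)=y^2W,\qquad W=H(w-w_*)+O(\varepsilon^3). \tag{4.7}$$
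At each point $(\tilde x,\tilde y)$ of the segment from $F_sw$ to $Tw$, we have $\tilde x=x+O(y^2+g)$ and $-2\le\tilde y/y\le-\frac14$. At such a point,
$$\partial_xV=-\log|k(x)|+\varepsilon^3+O(y^2+g)=O(\varepsilon),\qquad -Cy^2\le y\,\partial_yV\le-cy^2 .$$
The mean value theorem and (4.1) give
$$V(Tw)-V(F_sw)\le g\big(\log|k(x)|-\varepsilon^3+C(y^2+g)\big)+(C\varepsilon-c)my^2 .$$
The last term is nonpositive, since $m\ge0$. Hence
$$E(Tw)-E(w)\le y^2W+g\,\Xi,\qquad \Xi:=\log\Big|\frac{k(x)y}{y^+}\Big|-\varepsilon^3+C(y^2+g). \tag{4.8}$$
By (4.4), $\Xi\le C$. By (4.2), $\Xi\le-\varepsilon^3/2$ when $|y|\le y_0$. We distinguish three cases.

**Case 1.** $V(w)\ge v/2$.

Here $\|w-w_*\|\ge c\varepsilon$, and we claim that $W\le-c\varepsilon^2$. Under (c1), this holds because $H$ is negative definite. Under (c2), it holds because $|y|\le\varepsilon^2$ and $H(1,0)<0$. If $|y|\le y_0$, both terms of the bound (4.8) are negative. If $|y|>y_0$, their sum is at most $-c\varepsilon^2y_0^2+Cg$, which is negative for small $g$.

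**Case 2.** $V(w)<v/2$ and $E(w)\le3v/4$.

The bound (4.8) is at most $C\varepsilon^4$, which is less than $v/4$.

**Case 3.** $V(w)<v/2$ and $E(w)>3v/4$.

Now $|y|<\exp(-v/(4g))$. For small $g$, this is less than $y_0$, and
$$E(Tw)-E(w)\le C\exp(-v/(2g))-g\varepsilon^3/2<0.$$

In every case $E(Tw)<v$, and the conditions on $g$ do not depend on $w$. Thus $T(U)\subset\operatorname{int}U$.

It remains to show that $P_Aw\notin B_j-ge$ for $w\in U$. Write $w=\|w\|n(\theta_0)$, and suppose that $\theta_0>0$; the other sign is symmetric. For $0<\theta\le\theta_0$, the point $\|w\|n(\theta)$ lies in $Z$ and has its second coordinate in $J$. Let $d(\theta)$ and $\phi(\theta)$ be the quantities of Lemma 4.1 for this point.

By (4.4), $\sin\theta-d(\theta)\sin\phi(\theta)<0$. Since $d(\theta)<1$, we get $\phi(\theta)>\theta$. Now $d(\theta)$ is the distance from $(2-\|w\|)n(\theta)$ to $B_j-ge$, so
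$$d'(\theta)=(2-\|w\|)\sin(\phi(\theta)-\theta)>0 .$$
Therefore $\operatorname{dist}(z,B_j-ge)\ge d(0)=1-\|w\|+g$. As $\|z-u\|=1-\|w\|$, we conclude that $\operatorname{dist}(u,B_j-ge)\ge g$. ∎

### 4.4 Choice of the circle

*Proof of Theorem 4.1.* Let $G\subset\Omega$ be the set where the limit
$$f(\phi)=\lim_{\eta\downarrow0}\frac{\mu([\phi-\eta,\phi+\eta])}{2\eta}$$
exists and is finite. By Lebesgue's differentiation theorem, $G$ has full measure and $\mu\ge f\,d\phi$. No point of $G$ is an atom. Define the lower semicontinuous function
$$\underline f(\phi)=\lim_{\eta\downarrow0}\ \inf\{f(\psi):\psi\in G,\ |\psi-\phi|<\eta\}\qquad(\phi\in\Omega),$$
and let $f_0=\inf\underline f<\infty$. Note that $\underline f\le f$ on $G$.

In each of three cases, we will choose an angle $\phi_*$, a smooth function $Q$ near $\phi_*$, a radius $r$ with $0\le Q(\phi_*)<r<\bar r$, and angles $\phi_j\in G$ tending to $\phi_*$. We then put
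$$q(\psi)=Q(\phi_*+\psi)/r,\qquad s_j=\phi_j-\phi_* .$$
Let $B_j$ be the image of $B$ under the orientation-preserving similarity of ratio $1/r$ that takes the point $b(\phi_j)$ to $e$ and the direction $n(\phi_j)$ to the direction $e$.

For $0<g<1$, the unit circle crosses $B_j-ge$. Indeed, this set contains $(1-g)e$, and it lies in no unit disc because $r<\bar r$. By Proposition 4.1, it suffices to verify Assumption 3.1.

In the first two cases, we will arrange that $\phi_*\in\Omega$ and
$$\nu:=\mu-Q\,d\phi\ge0\ \text{ near }\phi_*,\qquad f(\phi_j)\to Q(\phi_*). \tag{4.9}$$
These properties imply (a) and (b) for large $j$. Indeed, by (2.2), the excess at a small angle $\phi>0$ is
$$l=\frac1r\Big(\int_{(\phi_j,\phi_j+\phi)}t(\psi-\phi_j)\,d\nu(\psi)+\tau\,t(\phi)\Big),\qquad0\le\tau\le\nu(\{\phi_j+\phi\}). \tag{4.10}$$
Each vector $t(\psi)$ with $0\le\psi\le\phi$ satisfies both inequalities in (a), and hence so does $l$. For $\phi<0$, the same argument applies to the vectors $-t(\psi)$ with $\phi\le\psi\le0$. Also, $r\|l\|\le\nu([\phi_j-|\phi|,\phi_j+|\phi|])$. This gives (b), because the density of $\nu$ at $\phi_j$ is $f(\phi_j)-Q(\phi_j)\to0$.

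**Case 1.** $\underline f$ is not constant.

Then $\underline f>f_0$ on a nonempty open set, so $f_0<\bar r$. Fix $r_1\in(f_0,\bar r)$. The function $f_1=\min\{\underline f,r_1\}$ is bounded, lower semicontinuous and not constant. We touch it from below with a standard barrier.

After reflecting $B$ if necessary, there are angles $\theta_1<\theta_2<\theta_3$ with $[\theta_1,\theta_3]\subset\Omega$ and $\Delta:=f_1(\theta_3)-f_1(\theta_2)>0$. Let
$$Q_0(\phi)=\Delta\big(1-\exp(-M(\phi-\theta_2))\big).$$
For large $M$, the function $f_1-Q_0$ is larger at $\theta_1$ and at $\theta_3$ than at $\theta_2$. So its minimum over $[\theta_1,\theta_3]$ is attained at an interior point $\phi_*$. Adding this minimum to $Q_0$, we obtain $Q$ with
$$Q\le f_1\ \text{ near }\phi_*,\qquad Q(\phi_*)=f_1(\phi_*),\qquad Q'(\phi_*)>0 .$$
Since $Q$ is strictly increasing and at most $r_1$ near $\phi_*$, we have $Q(\phi_*)<r_1$. Hence $Q(\phi_*)=\underline f(\phi_*)$, and we can choose $\phi_j$ satisfying (4.9).

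Take $r\in(Q(\phi_*),r_1)$ so close to $Q(\phi_*)$ that
$$Q''(\phi_*)+\frac{3Q'(\phi_*)^2}{r-Q(\phi_*)}>C_0r .$$
Lemma 3.2 gives (c1).

**Case 2.** $\underline f\equiv f_0$ and $\nu:=\mu-f_0\,d\phi\ne0$.

Again $f_0<\bar r$. Take $Q\equiv f_0$ and any $r\in(f_0,\bar r)$. Repeated bisection of a compact interval of positive $\nu$-measure gives nested compact intervals $I_j$, shrinking to some $\phi_*\in\Omega$, with $\nu(I_j)\ge\delta_1|I_j|$ for a fixed $\delta_1>0$.

Choose $\phi_j\in G$ strictly to the left of $I_j$, at distance less than $|I_j|$ from it, with $f(\phi_j)<f_0+1/j$. Then (4.9) holds.

The mass $\nu((\phi_j,\phi_j+\phi))+\tau$ in (4.10) takes all intermediate values. So it equals $\delta_1|I_j|$ for some $\phi=\psi_j\in(0,2|I_j|]$ and some admissible $\tau$. For large $j$, the corresponding excess satisfies
$$\tfrac14\delta_1\psi_j\le\tfrac12\delta_1|I_j|\le r\|l\|\le\delta_1|I_j| .$$
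This gives (c2).

**Case 3.** $\mu=f_0\,d\phi$ on $\Omega$.

Then $h(\phi)=f_0+\langle p,n(\phi)\rangle$ on $\Omega$ for some point $p$. As $B$ is neither a disc nor a point, it is unbounded. Let $K$ be its recession cone. The directions in $\Omega$ are those of the interior of the polar cone of $K$, so comparing support functions gives
$$B=p+\{w:\|w\|\le f_0\}+K .$$
Let $\phi_*$ be the upper endpoint of $\Omega$, so that $t(\phi_*)\in K$. Take $Q\equiv f_0$, any $r>f_0$, and $\phi_j\in\Omega$ increasing to $\phi_*$.

A point of $B$ with outer normal $n(\phi)$ has the form $p+f_0n(\phi)+\kappa$, where $\kappa\in K$ and $\langle\kappa,n(\phi)\rangle=0$. Its excess is $\kappa/r$ rotated through $-\phi_j$. Condition (a) holds because $\langle\kappa,n(\phi_j)\rangle\le0$. Condition (b) holds because $\kappa=0$ when $\phi\in\Omega$. Finally, (c2) holds with $\psi_j=\phi_*-\phi_j$ and $\kappa=\psi_jt(\phi_*)$.

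The three cases are exhaustive, and the theorem follows. ∎

### 4.5 Stability of the failure and an example

**Corollary 4.1.** *Let $A$ and $B$ be as in Theorem 4.1, with trap $U$. There is $\eta>0$ such that the following holds for every circle $A'$ and closed convex set $B'$ within Hausdorff distance $\eta$ of $A$ and $B$, respectively. The circle $A'$ crosses $B'$, and every sequence with*
$$w_0\in U,\qquad\|w_{i+1}-T_{A',B'}w_i\|\le\eta$$
*stays in $U$ and satisfies $\operatorname{dist}(P_{A'}w_i,B')\ge\eta$ for all $i$.*

*Proof.* Crossing is an open condition. Adding the variational inequalities for the two convex projections gives
$$\|P_Bz-P_{B'}z\|^2\le\eta\big(\operatorname{dist}(z,B)+\operatorname{dist}(z,B')\big).$$
As $\eta\to0$, we also have $P_{A'}\to P_A$ uniformly on $U$. Hence $T_{A',B'}\to T_{A,B}$ uniformly on $U$. The claim follows because $T_{A,B}(U)$ has positive distance from $X\setminus U$, and $P_A(U)$ has positive distance from $B$. ∎

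**Example 4.1.** Let
$$A=\{x^2+y^2=544\},\qquad B=\{(x+4)^2+4y^2\le720\}.$$
The set $B$ contains $(0,0)$ and $(-30,0)$, so $A$ crosses it. For $w=(5,3)$,
$$P_Aw=(20,12)\notin B,\qquad R_Aw=(35,21),\qquad P_BR_Aw=(20,6),\qquad T_{A,B}w=(5,-3).$$
The operator commutes with $\Sigma=\operatorname{diag}(1,-1)$, so $(5,\pm3)$ is a two-cycle.

The radius of curvature of the ellipse at $(20,6)$ is $48\sqrt2/5$, and $\operatorname{dist}(R_Aw,B)=15\sqrt2$. Hence
$$DP_A(w)=\frac1{17}\begin{pmatrix}18&-30\\-30&50\end{pmatrix},\qquad DP_B(R_Aw)=\frac8{41}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
and
$$\Sigma\,DT_{A,B}(w)=\frac1{697}\begin{pmatrix}591&86\\-598&209\end{pmatrix}.$$
This matrix has determinant $251/697<1$ and trace $800/697<1+251/697$. Both eigenvalues therefore have modulus less than $1$, and the two-cycle attracts an open set of starting points.

## 5 Appendix

*Proof of Lemma 3.1.* Let $a_3(x)$ and $a_4(x)$ be the coefficients of $y^3$ and $y^4$ in the first coordinate of $F_0$. Consider
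$$V_1=\Phi(x)+\Psi_2(x)y^2+\Psi_3(x)y^3 .$$
The coefficients of $y^2$, $y^3$ and $y^4$ in $V_1\circ F_0-V_1$ are, respectively,
$$\begin{aligned}
&\Phi'a+\Psi_2(k^2-1),\\
&\Phi'a_3+2\Psi_2kk_2+\Psi_3(k^3-1),\\
&\Phi'a_4+\tfrac12\Phi''a^2+\Psi_2'ak^2+\Psi_2(k_2^2+2kk_3)+3\Psi_3k^2k_2 .
\end{aligned}$$
The first two vanish identically if we take
$$\Psi_2=\frac{a\log|k|}{k^2-1},\qquad\Psi_3=\frac{\Phi'a_3+2\Psi_2kk_2}{1-k^3}.$$
Both functions are smooth near $\rho$, since $\tau/(\exp(2\tau)-1)=\frac12(1-\tau)+O(\tau^2)$ is analytic at $0$. At $x=\rho$,
$$\Phi'=0,\qquad\Phi''=k',\qquad\Psi_2=\frac a2,\qquad\Psi_2'=\frac{a'+ak'}2,\qquad\Psi_3=-\frac{ak_2}2 .$$
Substituting these values into the third coefficient, we get
$$V_1(F_0w)-V_1(w)=y^4\big(-\tfrac12a(\rho)S+O(\|w-w_*\|)\big).$$

Put $\xi=x-\rho$. Under $F_0$, the increment of $\xi y^2$ is
$$y^2\big(-2k'\xi^2-2k_2\xi y+ay^2+O(\|w-w_*\|^3)\big),$$
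with coefficients evaluated at $\rho$. For $\iota>0$, the function $V_0=V_1+\iota\xi y^2$ therefore has the required form, with
$$H(\xi,y)=-2\iota k'\xi^2-2\iota k_2\xi y-a\big(\tfrac12S-\iota\big)y^2 .$$
By (3.4), $\Psi(w_*)=a/2>0$ and $H(1,0)<0$. If $S>0$, the determinant $2\iota k'a(\frac12S-\iota)-\iota^2k_2^2$ is positive for small $\iota$, so $H$ is negative definite. ∎

*Proof of Lemma 3.2.* Mark with $\circ$ the objects belonging to the constant function $q\equiv R$. Thus $N^\circ=Id-P$, where $P$ is the projector onto the disc of radius $R$ centered at $(1-R)e$. By symmetry, $k_2^\circ=0$.

We first bound $S^\circ$. In the variables $x$ and $\tau=y/x$, we have $u=(1,\tau)/\sqrt{1+\tau^2}$ and $z=2u-x(1,\tau)$. Hence $F^\circ=u-N^\circ(z)$ extends smoothly in $(x,\tau,R)$ to a neighborhood of the compact set $[0,\frac12]\times\{0\}\times[0,1]$. Its Taylor coefficients in $\tau$ include $x^2a^\circ$, $xk^\circ$ and $x^3k_3^\circ$. These functions and their $x$-derivatives are therefore bounded by absolute constants. Since $k^\circ(\rho)=-1$, this gives $(k^\circ)'(\rho)=O(\rho^{-1})$. Consequently,
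$$|S^\circ|\le C_1\rho^{-3} \tag{5.1}$$
for an absolute constant $C_1$.

Now write $q_1=q'(0)$ and $q_2=q''(0)$. We have $\Gamma_0(\phi)=(1-R)e+Rn(\phi)+l$, where
$$l_1=O(\phi^3),\qquad l_2=\tfrac12q_1\phi^2+\tfrac16q_2\phi^3+O(\phi^4).$$
If $z=\Gamma_0(\phi)+d\,n(\phi)$, then $N_0(z)=N^\circ(z-l)$. By (3.2),
$$F_0w-F^\circ w=\Big(O(y^3),\ \ \frac{1-x}{1-x+R}\,l_2+O(y^4)\Big).$$
In particular, $a=a^\circ$ and $k=k^\circ$ as functions of $x$.

At $x=\rho$, the relation $\tan\phi=(z_2-l_2)/(z_1-l_1-1+R)$ gives
$$\phi=\omega y-\frac{q_1\omega^2}{2\gamma}y^2+O(y^3).$$
Therefore, at $x=\rho$,
$$k_2=\tfrac12\lambda q_1\omega^2,\qquad k_3=k_3^\circ+\lambda\omega^3\Big(\frac{q_2}6-\frac{q_1^2}{2\gamma}\Big).$$
From (3.1) and $1-R=2\rho(2-\rho)/(1+\rho)$, we get
$$\frac{\lambda\omega}4-\frac1{2\gamma}=\frac1{2(1-R)}.$$
It follows that
$$S=S^\circ+\frac{\lambda\omega^3}{3}\Big(q_2+\frac{3q_1^2}{1-R}\Big).$$
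Since $\lambda\ge\frac12$ and $\omega\ge1/\rho$, Equation (5.1) proves the lemma with $C_0=6C_1$. ∎
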